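\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\Np}{N_{\rm p}}
\newcommand{\Nx}{N_\xi}
\newcommand{\Nhs}{N_{\rm hs}}
\newcommand{\Kt}{K_{\rm tot}}
\newcommand{\nk}[1]{\|#1\|_{\bs k}}
\newcommand{\nq}[1]{\|#1\|_{\square}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Optimal Sample Complexity for\\ Structured Illumination Fourier Transform Interferometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured Illumination Fourier Transform Interferometry (SI-FTI) observes a hyperspectral volume with $\Np$ pixels and $\Nx$ spectral bands at randomly chosen pairs of a pixel and an optical path difference. Moshtaghpour et al.\ proved that order $\Np K\log^3K\,\log\Nx\,\log(\Np\Nx)$ measurements recover all volumes with $K$ nonzero Haar coefficients. We show that fewer measurements, drawn from the same density, recover all volumes with $K$ nonzero coefficients \emph{for each of the $\Np$ spatial wavelets}. More generally, we let the spectral sparsity attached to a spatial wavelet grow with the area of its support. For a wide range of such models, of total sparsity $\Kt$, uniform, stable and robust recovery holds with $O(\Kt\log\Nx\log(\Np\Nx))$ measurements, and with $O(\Kt\log^2\Nx)$ measurements if the illumination is spatially periodic. Both the factor $\Np$ and all logarithms of the sparsity thus disappear. Lower bounds valid for every reconstruction method determine both sample complexities up to constant factors. The main tool is a sampling inequality whose proof combines a two-phase descent with a martingale ratio inequality.
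\end{abstract}

\section{Introduction}

Hyperspectral (HS) imaging attaches a whole spectrum to each pixel of an image. In Fourier Transform Interferometry (FTI) the spectra are seen indirectly: each value of the Optical Path Difference (OPD) of an interferometer yields one Fourier coefficient per pixel. In fluorescence microscopy every measurement costs light, and light bleaches the specimen. One therefore wants to know how few measurements determine the HS volume.

Moshtaghpour, Jacques, Cambareri, Antoine and Roblin \cite{MJ} proposed two compressive schemes based on Variable Density Sampling (VDS). Coded Illumination-FTI (CI-FTI) uses the same random OPD values at all pixels, whereas Structured Illumination-FTI (SI-FTI) draws pixel--OPD pairs independently. Consider volumes with $\Nhs=\Np\Nx$ voxels, and let $\bs\Psi$ be the spatiospectral Haar basis. Their main result on SI-FTI \cite[Thm.~3]{MJ} states that if $K\gtrsim\log\Nhs$ and
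\begin{equation}\label{eq:oldM}
M\gtrsim \Np K\log^3K\,\log\Nx\,\log\Nhs,
\end{equation}
then, with high probability, $\ell_1$-minimization recovers every volume $\bs x$ from $M$ measurements with error
\begin{equation}\label{eq:olderr}
\|\bs x-\hat{\bs x}\|\lesssim \sigma_K(\bs\Psi^\top\bs x)_1/\sqrt K+\varepsilon .
\end{equation}
Here $\sigma_K(\cdot)_1$ is the best $K$-term approximation error in $\ell_1$ and $\varepsilon$ is the noise level.

In this guarantee $K$ counts the coefficients of the entire volume, and each of them costs more than $\Np$ measurements. Already for $K=\Nx$ the bound \eqref{eq:oldM} exceeds the Nyquist count. The factor $\Np$ arises because all $K$ coefficients may sit on a single $2\times2$ group of pixels. We show that the measurements which protect against this case recover a far larger class of volumes, and we find the exact order of the number of measurements for a family of such classes.

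\subsection{Contributions}

Our model allows a spatial wavelet supported on a square $Q$ to carry $\min\{\gamma|Q|,K\}$ nonzero spectral coefficients, at arbitrary positions. Here $\gamma\in[1/K,K]$ is a sparsity per pixel. We write $\Kt$ for the total number of coefficients allowed.
\medskip

\noindent\emph{(i) A stronger guarantee for the same acquisition.} Thm.~\ref{thm:main} shows that
\[
M\gtrsim\gamma\Np\log\Nx\,(\log\Nx\log K+\log\Np)
\]
SI-FTI measurements suffice for uniform, stable and robust recovery. For $\gamma=K$ this condition is weaker than \eqref{eq:oldM} by a factor of at least $\log^2K$, the error bound implies \eqref{eq:olderr}, and the total sparsity rises from $K$ to $\Np K$. For $K/\Np\le\gamma\le\sqrt K$ the condition follows from $M\gtrsim\Kt\log\Nx\log\Nhs$, which is \eqref{eq:oldM} without the factor $\Np\log^3K$. In that range a periodic illumination needs only $M\gtrsim\Kt\log^2\Nx$. The reconstruction is a geometrically convergent sequence of convex programs and does not use the noise level.
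\medskip

\noindent\emph{(ii) Optimality up to constants.} For $K/\Np\le\gamma\le\sqrt K$ and large $K\le\sqrt{\Nx}$, the first bound is optimal for the random illumination of \cite{MJ}, and the periodic bound is optimal among all illumination patterns (Cor.~\ref{cor:sharp}). On the same model CI-FTI needs $M\gtrsim\Np K\log^2\Nx$. This gives a provable advantage of SI-FTI over CI-FTI; an advantage was observed numerically in \cite{MJ}.
\medskip

\noindent\emph{(iii) A sampling inequality.} The upper bounds rest on Thm.~\ref{thm:energy}. In it, the number of spatial scales is \emph{added} to the logarithm of the sample size, where a direct argument multiplies the two. This is what removes the last logarithm of the sparsity.

\subsection{Related works}

The analysis of \cite{MJ} uses the local coherence method of Krahmer and Ward \cite{KW} and the Restricted Isometry Property (RIP) of bounded orthonormal systems. The logarithms in RIP bounds were reduced in \cite{RV,HR,BDJR}. Most recently, Burstein, Iosevich and Krause \cite{BIK} showed that $O(K\log(2K)\log(2eN/K))$ rows of a flat unitary $N\times N$ matrix suffice, and the factor $\log K$ is necessary for Walsh matrices \cite{BLLMR}. Better RIP bounds change only the logarithms in \eqref{eq:oldM}; see Table~\ref{tab}.

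Our model is an instance of sparsity in levels \cite{AHPR}, with $\Np$ levels. The idea that a well distributed support compensates for coherence appears in the fixed-signal guarantees of \cite{BBW,CLA}. The uniform bound of Li and Adcock \cite{LA} contains the number of levels and three further logarithms as factors. Junge and Lee \cite{JL} treat general norms, also with polylogarithmic losses.

We use several known ideas. The descent in App.~\ref{app:energy} follows \cite{BIK}: one potential pays for corrections at all amplitude levels, and the records of these corrections are counted on a doubled sample. Its updates are those of the $p$-norm perceptron \cite{GLS}. The new step is to split each level into two phases, one for a square function and one for the signal. These are linked by a dyadic ratio inequality of the type studied in \cite{FGSS}. Our reconstruction method is a mixed-norm form of iterative support detection \cite{WY}. The lower bounds apply the packing argument of \cite{FPRU}, extended to mixed norms in \cite{DU}, to each OPD band.

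\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Result & Total sparsity & Measurements per coefficient\\
\hline
\cite[Thm.~3]{MJ} & $K$ & $\Np\log^3K\,\log\Nx\log\Nhs$\\
Same argument with the RIP of \cite{BDJR} & $K$ & $\Np\log^2(\Np K)\log\Nx\log\Nhs$\\
Thm.~\ref{thm:main}, $\gamma=K$ & $\Np K$ & $\log\Nx\,(\log\Nx\log K+\log\Np)$\\
\hline
Cor.~\ref{cor:sharp}, i.i.d.\ mask (sharp) & $\gamma\Np\log K$ & $\log\Nx\,(\log\Nx+\log\Np/\log K)$\\
Cor.~\ref{cor:sharp}, best mask (sharp) & $\gamma\Np\log K$ & $\log^2\Nx$\\
\hline
\end{tabular}
\caption{Uniform guarantees for SI-FTI, up to constant factors.}
\label{tab}
\end{table}

\subsection{Paper Organization}

Sec.~\ref{sec:prelim} states the sampling inequality, and Sec.~\ref{sec:model} defines the sparse model. Sec.~\ref{sec:si} gives the recovery guarantee and Sec.~\ref{sec:lower} the lower bounds. The longer proofs are in the appendices.

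\subsection{Notations}

Throughout, $\Nx\ge4$ is a power of two and the $\Np=4^J$ pixels form a square grid. OPD indices $\omega\in\{-\Nx/2+1,\dots,\Nx/2\}$ are counted from the OPD origin, and $\cl F\bs v(\omega):=\Nx^{-1/2}\sum_{\nu=0}^{\Nx-1}v_\nu e^{-2\pi\ii\omega\nu/\Nx}$. We write $\|\cdot\|$ for the $\ell_2$-norm and $\langle\bs u,\bs v\rangle:={\rm Re}\sum_i\bar u_iv_i$. The vector $\bs u_T$ equals $\bs u$ on $T$ and vanishes elsewhere, and $[n]:=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

\section{Preliminaries on Variable Density Sampling}\label{sec:prelim}

\subsection{Haar Bases and Sampling Density}

The spectral Haar basis $\bs\Psi_{\rm 1D}$ consists of a constant vector and, for each $L=1,2,4,\dots,\Nx/2$, a level of $L$ wavelets with disjoint supports of length $\Nx/L$. For such a wavelet $\bs h$ we have $\cl F\bs h(0)=0$, and a geometric sum gives
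\begin{equation}\label{eq:haar}
|\cl F\bs h(\omega)|=\frac{2\sqrt L\,\sin^2(\pi\omega/2L)}{\Nx|\sin(\pi\omega/\Nx)|}\le\frac{\sqrt L}{|\omega|}\sin^2\frac{\pi\omega}{2L},\qquad\omega\ne0 .
\end{equation}
We use the OPD density of \cite{MJ},
\[
p(\omega):=C_{\Nx}\min\{1,|\omega|^{-1}\},\qquad \log\Nx\le C_{\Nx}^{-1}\le4\log\Nx .
\]
For $\bs c\in\bb C^{\Nx}$ put $a_\omega(\bs c):=\cl F(\bs\Psi_{\rm 1D}\bs c)(\omega)/\sqrt{p(\omega)}$. Parseval's identity, and \eqref{eq:haar} together with $\sin^2y\le\sqrt{|y|}$, give
\begin{equation}\label{eq:coh}
\bb E_{\omega\sim p}|a_\omega(\bs c)|^2=\|\bs c\|^2,\qquad |a_\omega(\bs c)|\le B\|\bs c\|_1,\qquad B^2:=8\log\Nx .
\end{equation}

The isotropic spatial Haar basis $\bs\Psi_{\rm 2D}=(\psi_\alpha)_{\alpha\in\cl A}$ consists of a constant atom and three wavelets on each dyadic square of area $4^j$, $1\le j\le J$. The atom $\psi_\alpha$ has modulus $|Q_\alpha|^{-1/2}$ on its support $Q_\alpha$, and each pixel lies in $d:=3J+1$ supports. With $\bs\Psi:=\bs\Psi_{\rm 2D}\otimes\bs\Psi_{\rm 1D}$, every volume can be written
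\[
\bs x=\bs\Psi\bs s=\sum_{\alpha\in\cl A}\psi_\alpha\otimes\bs\Psi_{\rm 1D}\bs s_\alpha .
\]
We call the vectors $\bs s_\alpha\in\bb C^{\Nx}$ the \emph{blocks} of $\bs s$.

\subsection{Lower Bound on the Sampled Energy}

For a pixel--OPD pair $z=(q,\omega)$ define
\[
\bs V_{\bs s}(z):=\big(\psi_\alpha(q)a_\omega(\bs s_\alpha)\big)_{\alpha:\,q\in Q_\alpha}\in\bb C^d,\qquad
f_{\bs s}(z):=\sum_\alpha\psi_\alpha(q)a_\omega(\bs s_\alpha),\qquad
\nq{\bs s}^2:=\sum_\alpha\frac{\|\bs s_\alpha\|_1^2}{|Q_\alpha|}.
\]
Thus $f_{\bs s}(z)$ is the weighted measurement of $\bs x$ at $z$, and $\|\bs V_{\bs s}\|$ is its spatial square function. A \emph{random pair} has $q$ uniform and, independently, $\omega\sim p$. By \eqref{eq:coh},
\begin{equation}\label{eq:iso}
\bb E|f_{\bs s}(z)|^2=\bb E\|\bs V_{\bs s}(z)\|^2=\|\bs s\|^2/\Np,\qquad\|\bs V_{\bs s}(z)\|\le B\nq{\bs s}.
\end{equation}
At a given pair, $|f_{\bs s}|$ can exceed $\|\bs V_{\bs s}\|$ by a factor $\sqrt d$. The next lemma, proved in App.~\ref{app:ratio}, shows that such pairs carry little energy.

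\begin{lem}\label{lem:ratio}
For every $\bs s$, with the convention $0/0=0$, we have $\bb E\big[|f_{\bs s}(z)|^4/\|\bs V_{\bs s}(z)\|^2\big]\le25\|\bs s\|^2/\Np$.
\end{lem}

\begin{thm}\label{thm:energy}
Let $z_1,\dots,z_M$ be independent random pairs, $\delta\in(0,1)$ and $u>0$. With probability at least $1-3e^{-u}$, all $\bs s\in\bb C^{\Nhs}$ satisfy
\[
(1-\delta)\frac M\Np\|\bs s\|^2\le\sum_{r=1}^M|f_{\bs s}(z_r)|^2+C_\delta\log\Nx\,\big(\log\Nx\log(2M\Np)+u\big)\nq{\bs s}^2,
\]
where $C_\delta$ depends only on $\delta$.
\end{thm}

The proof is in App.~\ref{app:energy}. It describes the level sets of $|f_{\bs s}|$ by a short list of corrections. Correcting the scalar values $f_{\bs s}(z_r)$ takes $d$ times as many steps as correcting the vectors $\bs V_{\bs s}(z_r)$, and naming an index $r$ costs $\log M$. To avoid the product $d\log M$, we first make vector corrections, at cost $O(d+\log M)$ each. They locate the set where the square function is large. Scalar corrections are then made only inside that set, where their amortized cost is constant.

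\section{Sparse Model for an HS Volume}\label{sec:model}

From now on, $K$ is an integer and
\begin{equation}\label{eq:standing}
K\ge\max\{2,\log\Nhs\},\qquad 1/K\le\gamma\le K,\qquad k_\alpha:=\min\{\gamma|Q_\alpha|,K\}.
\end{equation}

\begin{definition}
A vector $\bs s$ is \emph{$\bs k$-sparse} if each block $\bs s_\alpha$ has at most $k_\alpha$ nonzero entries. We set
\[
\Kt:=\sum_\alpha\lfloor k_\alpha\rfloor,\qquad
\nk{\bs s}^2:=\sum_\alpha\frac{\|\bs s_\alpha\|_1^2}{k_\alpha},\qquad
\sigma_{\bs k}(\bs s):=\nk{\bs s_{T(\bs s)^c}},
\]
where $T(\bs s)$ indexes the $\min\{\lfloor k_\alpha\rfloor,\Nx\}$ entries of largest modulus in each block, ties being broken arbitrarily.
\end{definition}

For example, suppose that the spectrum at each pixel involves at most $\gamma$ spectral atoms, and that at most $K$ different spectral atoms occur in the specimen. Then $\bs s$ is $\bs k$-sparse, since $\bs s_\alpha$ combines $|Q_\alpha|$ spectra. At the other extreme, $\gamma=K$ gives $k_\alpha=K$ for all $\alpha$. In that case the model contains all $K$-sparse vectors, $\Kt=\Np K$, and
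\begin{equation}\label{eq:compare}
\sigma_{\bs k}(\bs s)=\frac1{\sqrt K}\Big(\sum_\alpha\sigma_K(\bs s_\alpha)_1^2\Big)^{1/2}\le\frac{\sigma_K(\bs s)_1}{\sqrt K}.
\end{equation}

\begin{lem}\label{lem:count}
Let $16\le K\le\gamma\Np$, and let $K_*$ be the sum of those $k_\alpha$ that are at least $\sqrt K$. Then $K_*\asymp\Kt\gtrsim\gamma\Np$. If moreover $\gamma\le\sqrt K$, then $\Kt\asymp\gamma\Np\log K$.
\end{lem}

\begin{proof}
We always have $K_*\le2\Kt$. If $\gamma>\sqrt K$, every $k_\alpha$ is at least $\gamma$ and the claim is clear. Let $\gamma\le\sqrt K$. There are $3\Np4^{-j}$ wavelets of area $4^j$, so a scale with $1\le\gamma4^j\le K$ contributes $3\gamma\Np$ to $\sum_\alpha k_\alpha$. There are at most $1+\log_4K$ such scales. Finer scales contribute nothing to $\Kt$, and coarser scales together with the constant atom contribute at most $5\gamma\Np$. Hence $\Kt\lesssim\gamma\Np\log K$. Conversely, at least $\lfloor\frac12\log_4K\rfloor$ integers $j$ satisfy $\sqrt K<\gamma4^j\le K$, and they all lie in $[1,J]$. Hence $K_*\gtrsim\gamma\Np\log K$.
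\end{proof}

\section{Structured Illumination-FTI (SI-FTI)}\label{sec:si}

\subsection{Acquisition Strategy}

A \emph{mask} is a multiset $\Omega$ of $M$ pairs $z_r=(q_r,\omega_r)$. The observations are $\bs y=\bs\Phi_\Omega^*\bs x+\bs n$, where $(\bs\Phi_\Omega^*\bs x)_r$ is the Fourier coefficient at $\omega_r$ of the spectrum at pixel $q_r$, and $\bs n$ is an arbitrary noise vector.

Let $P$ be the smallest power of four with $P\ge\min\{\Np,K^3\}$. We call the dyadic squares of area $P$ \emph{tiles}, and consider two masks.
\begin{itemize}
\item The \emph{i.i.d.\ mask} consists of $M$ independent random pairs. It is the mask of \cite[Thm.~3]{MJ}.
\item The \emph{periodic mask}, defined when $\Np/P$ divides $M$, consists of $MP/\Np$ independent random pairs drawn in one tile and translated to every tile.
\end{itemize}
As in \cite{MJ}, let $\bs D$ be diagonal with $D_{rr}=(\Np/p(\omega_r))^{1/2}$. We put
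\[
\bs A:=M^{-1/2}\bs D\bs\Phi_\Omega^*\bs\Psi,\qquad \bs b:=M^{-1/2}\bs D\bs y,\qquad \varepsilon:=M^{-1/2}\|\bs D\bs n\|,
\]
so that $\|\bs A\bs s-\bs b\|=\varepsilon$ for $\bs s=\bs\Psi^\top\bs x$, and $\|\bs A\bs s\|^2=\frac\Np M\sum_r|f_{\bs s}(z_r)|^2$.

\subsection{HS Reconstruction Method and Guarantee}

Starting from $\bs u^0=\bs 0$, we compute
\begin{equation}\label{eq:alg}
\bs u^{t+1}\in\argmin_{\bs u\in\bb C^{\Nhs}}\ \nk{\bs u_{T(\bs u^t)^c}}+18\,\|\bs A\bs u-\bs b\|,\qquad \hat{\bs x}^t:=\bs\Psi\bs u^t .
\end{equation}
Each step is a second-order cone program. Its analysis needs one inequality, which App.~\ref{app:tiles} obtains by applying Thm.~\ref{thm:energy} on each tile.

\begin{proposition}\label{prop:nsp}
There is an absolute constant $C$ with the following property. Assume \eqref{eq:standing} and let $\zeta\in(0,1)$. Set $N_*:=\Np$ for the i.i.d.\ mask and $N_*:=1$ for the periodic mask. If
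\begin{equation}\label{eq:M}
M\ge C\,\gamma\Np\log\Nx\,\big(\log\Nx\log K+\log(N_*/\zeta)\big),
\end{equation}
then, with probability at least $1-\zeta$,
\begin{equation}\label{eq:nsp}
16\|\bs s\|\le\nk{\bs s}+18\|\bs A\bs s\|\qquad\text{for all }\bs s\in\bb C^{\Nhs}.
\end{equation}
\end{proposition}

Our main result follows.

\begin{thm}[Structured Illumination-FTI]\label{thm:main}
Assume \eqref{eq:standing} and \eqref{eq:M}, for either mask. With probability at least $1-\zeta$, the following holds simultaneously for all volumes $\bs x\in\bb C^{\Nhs}$, all noise vectors $\bs n$ and all $t\ge0$:
\begin{equation}\label{eq:err}
\|\bs x-\hat{\bs x}^t\|\le\tfrac16\,\sigma_{\bs k}(\bs\Psi^\top\bs x)+3\varepsilon+5^{-t}\|\bs x\|.
\end{equation}
In particular, the iterates are bounded, and each accumulation point satisfies \eqref{eq:err} without the last term.
\end{thm}

\begin{proof}
Assume \eqref{eq:nsp}. Put $\bs s=\bs\Psi^\top\bs x$, $\bs h^t=\bs u^t-\bs s$, $S=T(\bs s)$ and $T=T(\bs u^t)$. Within block $\alpha$, the sets $S\setminus T$ and $T\setminus S$ have the same size, and $\bs u^t$ has at least as much $\ell_1$-mass on the second as on the first. Restricting all vectors to this block, we get
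\[
\|\bs s_{T^c}\|_1-\|\bs s_{S^c}\|_1=\|\bs s_{S\setminus T}\|_1-\|\bs s_{T\setminus S}\|_1\le\|\bs h^t_{S\triangle T}\|_1\le\sqrt{2k_\alpha}\,\|\bs h^t_\alpha\|.
\]
Minkowski's inequality over the blocks gives $\nk{\bs s_{T^c}}\le\sigma_{\bs k}(\bs s)+\sqrt2\|\bs h^t\|$.

Comparing the objective in \eqref{eq:alg} at $\bs u^{t+1}$ and at $\bs s$, and using the triangle inequality, we find
\[
\nk{\bs h^{t+1}_{T^c}}+18\|\bs A\bs h^{t+1}\|\le2\nk{\bs s_{T^c}}+36\varepsilon .
\]
Also $\nk{\bs h_T^{t+1}}\le\|\bs h^{t+1}\|$ by Cauchy--Schwarz. Hence \eqref{eq:nsp} yields
$15\|\bs h^{t+1}\|\le3\|\bs h^t\|+2\sigma_{\bs k}(\bs s)+36\varepsilon$.
Induction from $\|\bs h^0\|=\|\bs x\|$ proves \eqref{eq:err}.
\end{proof}

\begin{remark}
Take $\gamma=K$ and $\zeta=\Nhs^{-\log^3K}$. Then \eqref{eq:oldM} implies \eqref{eq:M}, and by \eqref{eq:compare} every accumulation point satisfies \eqref{eq:olderr}. So Thm.~\ref{thm:main} contains the guarantee of \cite[Thm.~3]{MJ}, including its failure probability, up to absolute constants. (The noise level has the factor $3$ here, where \cite{MJ} writes $1$.) Any bound on $\varepsilon$, such as the one in \cite{MJ} for Gaussian noise, can be substituted in \eqref{eq:err}.
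\end{remark}

The smaller number of measurements also applies to the original reconstruction program.

\begin{cor}\label{cor:bp}
Let $\gamma=K$ and assume \eqref{eq:nsp}. If $\varepsilon\le\varepsilon'$ and $\hat{\bs s}$ minimizes $\|\bs u\|_1$ subject to $\|\bs A\bs u-\bs b\|\le\varepsilon'$, then $\|\bs x-\bs\Psi\hat{\bs s}\|\le\sigma_K(\bs\Psi^\top\bs x)_1/\sqrt K+3\varepsilon'$.
\end{cor}

\begin{proof}
Let $\bs h=\hat{\bs s}-\bs s$. From $\|\hat{\bs s}\|_1\le\|\bs s\|_1$ we get $\|\bs h\|_1\le2\sigma_K(\bs s)_1+2\sqrt K\|\bs h\|$. Since $\nk{\bs h}\le\|\bs h\|_1/\sqrt K$ and $\|\bs A\bs h\|\le2\varepsilon'$, \eqref{eq:nsp} gives $14\|\bs h\|\le2\sigma_K(\bs s)_1/\sqrt K+36\varepsilon'$.
\end{proof}

\section{Minimal Light Exposure}\label{sec:lower}

Call a mask \emph{$C_0$-stable} if there is a map $\Delta$, of any kind, such that
\[
\|\bs x-\Delta(\bs\Phi_\Omega^*\bs x)\|\le C_0\,\sigma_{\bs k}(\bs\Psi^\top\bs x)\qquad\text{for all }\bs x\in\bb C^{\Nhs}.
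\]
The masks of Thm.~\ref{thm:main} are $1$-stable with probability at least $1-\zeta$. The following converse is proved in App.~\ref{app:lower}.

\begin{thm}\label{thm:lower}
For each $C_0\ge1$ there are $c>0$ and $K_0\ge16$ such that the following holds under \eqref{eq:standing} whenever $K_0\le K\le\min\{\sqrt{\Nx},\gamma\Np\}$.
\begin{itemize}
\item[(i)] Every $C_0$-stable mask has $M\ge c\,\Kt\log^2\Nx$.
\item[(ii)] Every $C_0$-stable mask uses at least $cK\log^2\Nx$ distinct OPD indices. If it uses the same indices at all pixels, as in CI-FTI, then $M\ge c\Np K\log^2\Nx$.
\item[(iii)] If $M\le c\,\gamma\Np\log\Nx\log\Np$, the i.i.d.\ mask is $C_0$-stable with probability at most $4/K$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:sharp}
In the setting of Thm.~\ref{thm:lower}, let $C_0=1$ and $\gamma\le\sqrt K$. The smallest size of a $1$-stable mask is
\[
M\asymp\Kt\log^2\Nx .
\]
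The smallest $M$ for which the i.i.d.\ mask is $1$-stable with probability at least $1/2$ is
\[
M\asymp\Kt\log\Nx\Big(\log\Nx+\frac{\log\Np}{\log K}\Big).
\]
\end{cor}

\begin{proof}
By Lem.~\ref{lem:count}, $\Kt\asymp\gamma\Np\log K$. The upper bounds are Thm.~\ref{thm:main} with $\zeta=1/2$; rounding $M$ up to a multiple of $\Np/P\le\gamma\Np$ does not change its order. The lower bounds are parts (i) and (iii) of Thm.~\ref{thm:lower}.
\end{proof}

Finally, \eqref{eq:alg} cannot be replaced by $\ell_1$-minimization in Thm.~\ref{thm:main}.

\begin{proposition}\label{prop:l1}
Let $K\le\Nx/2$ be a power of two. There is a spatially constant volume $\bs x$ with $K$ nonzero Haar coefficients and the following property. If $M\le cK\sqrt{\Np}\log\Nx$, where $c>0$ is absolute, then with probability at least $1/2$ over the i.i.d.\ mask, $\bs x$ does not minimize $\|\bs\Psi^\top\bs x'\|_1$ subject to $\bs\Phi_\Omega^*\bs x'=\bs\Phi_\Omega^*\bs x$.
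\end{proposition}

The proof is in App.~\ref{app:l1}. For $\gamma=1$ and $K=\Np$ this volume is $\bs k$-sparse. Then $\ell_1$-minimization needs order $\Np^{3/2}\log\Nx$ measurements or more, while \eqref{eq:alg} needs $O(\Np\log\Np\log^2\Nx)$.

\section{Conclusion}

In the range of Cor.~\ref{cor:sharp}, the optimal exposure in SI-FTI is of order $\log^2\Nx$ measurements per nonzero coefficient, whatever the number of pixels. The random illumination of \cite{MJ} attains it exactly when $\log\Np\lesssim\log K\log\Nx$, and a periodic illumination always does. For $\sqrt K<\gamma\le K$ our upper and lower bounds can differ by a factor of up to $\log K$. We have not treated the anisotropic Haar basis, for which Lem.~\ref{lem:ratio} would need a two-parameter version, and the constant in \eqref{eq:M} has not been optimized.

\appendix

\section{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

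Fix $\omega$ and write $c_\alpha=a_\omega(\bs s_\alpha)$. Let $\cl G_j$ be generated by the dyadic squares of area $4^{J-j}$. Let $f_0$ be the term of $f_{\bs s}$ coming from the constant atom, and put $S_0=|f_0|$. For $1\le j\le J$, summing over the wavelets of area $4^{J-j+1}$, define
\[
\Delta_j=\sum c_\alpha\psi_\alpha,\qquad b_j^2=\sum|c_\alpha\psi_\alpha|^2,\qquad f_j=f_{j-1}+\Delta_j,\qquad S_j^2=S_{j-1}^2+b_j^2 .
\]
The three wavelets on a square are orthogonal, have mean zero and have constant modulus. Hence $f_{j-1}$, $b_j$ and $S_j$ are $\cl G_{j-1}$-measurable, and
\[
\bb E[\Delta_j\mid\cl G_{j-1}]=0,\qquad \bb E[|\Delta_j|^2\mid\cl G_{j-1}]=b_j^2,\qquad|\Delta_j|^2\le3b_j^2 .
\]
Expanding and using $4|f||\Delta|^3\le2|f|^2|\Delta|^2+2|\Delta|^4$ gives
$|f+\Delta|^4\le|f|^4+4|f|^2{\rm Re}(\bar f\Delta)+8|f|^2|\Delta|^2+3|\Delta|^4$. Therefore
\[
\bb E[|f_j|^4\mid\cl G_{j-1}]\le|f_{j-1}|^4+8|f_{j-1}|^2b_j^2+9b_j^4 .
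\]
Put $Y_j=|f_j|^4/S_j^2$ and $y=|f_{j-1}|^2/S_j^2$, noting that $S_j=0$ forces $f_0=\dots=f_j=0$. Then $|f_{j-1}|^4/S_j^2\le Y_{j-1}-y^2b_j^2$ and $b_j\le S_j$, so
\[
\bb E[Y_j\mid\cl G_{j-1}]\le Y_{j-1}+(-y^2+8y+9)b_j^2\le Y_{j-1}+25b_j^2 .
\]
As $Y_0=S_0^2$, we obtain $\bb EY_J\le25\,\bb ES_J^2$. Now $f_J=f_{\bs s}$ and $S_J=\|\bs V_{\bs s}\|$, so averaging over $\omega$ and using \eqref{eq:iso} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}

It suffices to prove the claim with $1-10\delta$ in place of $1-\delta$, for $\delta\le1/225$. By homogeneity we consider only vectors with $B\nq{\bs s}\le\delta$. Define
\[
\mu_{\bs s}:=\min\{|f_{\bs s}|,\ \|\bs V_{\bs s}\|/(3\delta)\}.
\]
By \eqref{eq:iso}, $\mu_{\bs s}\le1$. Since $|f_{\bs s}|^2-\mu_{\bs s}^2\le9\delta^2|f_{\bs s}|^4/\|\bs V_{\bs s}\|^2$, Lem.~\ref{lem:ratio} gives
\begin{equation}\label{eq:mu}
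\bb E\mu_{\bs s}(z)^2\ge(1-225\delta^2)\|\bs s\|^2/\Np\ge(1-\delta)\|\bs s\|^2/\Np .
\end{equation}
For $l\ge0$ let $\lambda_l=(1+\delta)^{-l}$ and $\beta_l=\lambda_l^2-\lambda_{l+1}^2$. Then $\sum_{i\ge l}\beta_i=\lambda_l^2\le\beta_l/\delta$, and
\begin{equation}\label{eq:cake}
\frac{\min\{y,1\}^2}{(1+\delta)^2}\le\sum_{l:\,\lambda_l<y}\beta_l\le y^2\qquad(y\ge0).
\end{equation}
Draw $M$ further independent random pairs. In Steps 1--3, the pairs $z_1,\dots,z_{2M}$ are fixed.

\paragraph{Step 1: two-phase descent.} Let $\rho=\log_2\Nx\ge2$, so that $\|\cdot\|_\rho\le2\|\cdot\|_\infty$ on $\bb C^{\Nx}$, and set
\[
\cl R(\bs\theta):=\frac1{2B^2}\sum_\alpha|Q_\alpha|\,\|\bs\theta_\alpha\|_\rho^2,\qquad \cl P(\bs\theta):=\cl R(\bs\theta)-\langle\bs\theta,\bs s\rangle .
\]
We have $\cl P(\bs 0)=0$. Also $\cl P\ge-\delta^2/2$, because $\langle\bs\theta,\bs s\rangle\le\sum_\alpha\|\bs\theta_\alpha\|_\rho\|\bs s_\alpha\|_1\le\cl R(\bs\theta)+\frac12B^2\nq{\bs s}^2$. By H\"older's inequality, the second derivative of the $C^1$ function $\tau\mapsto\|\bs\theta_\alpha+\tau\bs w_\alpha\|_\rho^2$ is at most $2(\rho-1)\|\bs w_\alpha\|_\rho^2$. This gives the standard smoothness estimate
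\begin{equation}\label{eq:smooth}
\cl R(\bs\theta+\bs w)\le\cl R(\bs\theta)+\langle\nabla\cl R(\bs\theta),\bs w\rangle+\rho\,\cl R(\bs w).
\end{equation}

For $r\in[2M]$ and $\bs v\in\bb C^d$, define $\bs w(r,\bs v)$ by $\langle\bs w(r,\bs v),\bs u\rangle=\langle\bs v,\bs V_{\bs u}(z_r)\rangle$ for all $\bs u$. Its block $\alpha$ vanishes unless $q_r\in Q_\alpha$, and then by \eqref{eq:coh} has entries of modulus at most $B|v_\alpha||Q_\alpha|^{-1/2}$. So $\cl R(\bs w(r,\bs v))\le2\|\bs v\|^2$.

Start from $\bs\theta=\bs 0$ and run stages $l=0,1,2,\dots$, always writing $\bs g=\nabla\cl R(\bs\theta)$ for the current $\bs\theta$. At stage $l$, call $(r,\bs v)$ \emph{violated} if $\langle\bs v,\bs V_{\bs s-\bs g}(z_r)\rangle>\delta\lambda_l/2$. To \emph{correct} it is to update
\[
\bs\theta\leftarrow\bs\theta+\tau\,\bs w(r,\bs v),\qquad \tau:=\frac{\delta\lambda_l}{8\rho\|\bs v\|^2}.
\]
By \eqref{eq:smooth}, this decreases $\cl P$ by at least $\tau\delta\lambda_l/2-2\rho\tau^2\|\bs v\|^2=\delta^2\lambda_l^2/(32\rho\|\bs v\|^2)$.

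Fix a $\frac12$-net $\cl N$ of the unit sphere of $\bb C^d$ with $|\cl N|\le5^{2d}$. Let $\cl N'=\{\pm\bs 1,\pm\ii\bs 1\}$, where $\bs 1\in\bb C^d$ is the all-ones vector. Stage $l$ has two phases.
\begin{itemize}
\item[(a)] Correct violated elements of $[2M]\times\cl N$ until none is left, and let $T_l$ be the number of corrections. Now $\|\bs V_{\bs s-\bs g}(z_r)\|\le\delta\lambda_l$ for all $r$. Fix the set $U_l:=\{r:\|\bs V_{\bs g}(z_r)\|>2\delta\lambda_l\}$.
\item[(b)] Correct violated elements of $U_l\times\cl N'$ until none is left, and let $T_l'$ be the number of corrections. Now $|f_{\bs s-\bs g}(z_r)|\le\delta\lambda_l$ on $U_l$. Fix the set $I_l:=\{r\in U_l:|f_{\bs g}(z_r)|>(1+\delta)\lambda_l\}$.
\end{itemize}
The potential decreases by at most $\delta^2/2$ in total. Hence every phase terminates, and
\begin{equation}\label{eq:budget}
\sum_l\lambda_l^2\,(T_l+T_l'/d)\le16\rho .
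\end{equation}
The set $U_l$ contains every $r$ with $\|\bs V_{\bs s}(z_r)\|>3\delta\lambda_l$. With the triangle inequality we get
\begin{equation}\label{eq:incl}
\begin{gathered}
U_l\subset\{r:\|\bs V_{\bs s}(z_r)\|>\delta\lambda_l\},\\
\{r:\mu_{\bs s}(z_r)>(1+2\delta)\lambda_l\}\subset I_l\subset\{r:|f_{\bs s}(z_r)|>\lambda_l\}.
\end{gathered}
\end{equation}

\paragraph{Step 2: counting.} The increment of $\bs\theta$ in a correction depends only on $(l,r,\bs v)$. So, given the earlier stages, a finite multiset in $[2M]\times\cl N$ determines $U_l$, and a further finite multiset in $U_l\times\cl N'$ determines $I_l$. No knowledge of $\bs s$ is needed. Call any such pair of multisets, of sizes $T_l$ and $T_l'$, a \emph{record}. Call any sequence of records for stages $0,\dots,l$ a \emph{history}. With $n=2M|\cl N|$ and $\eta=\delta^5/48$, assign the costs
\[
h_l:=3+T_l\log n+T_l'\log(1/\eta)+8\eta|U_l|,\qquad H_l:=h_0+\dots+h_l .
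\]
For $0<y\le\frac12$, the sum of $y^{\rm size}$ over all finite multisets in a set of $m$ elements is $(1-y)^{-m}\le e^{2ym}$. Apply this first with $(y,m)=(\eta,4|U_l|)$ and then with $(y,m)=(1/n,n)$. It follows that, given the earlier records, the sum of $e^{-h_l}$ over all records of stage $l$ is at most $e^{-1}$. The sum of $e^{-H_l}$ over all histories of all lengths is therefore less than $1$.

Let $G\subset[2M]$ contain one element of each pair $\{r,r+M\}$, chosen uniformly and independently. For a fixed set $E\subset[2M]$ put
\[
X(E,G):=\exp\big(\delta|E\cap G|-\delta(1+2\delta)|E\setminus G|\big).
\]
Then $\bb E_GX(E,G)\le1$. Indeed, a pair contained in $E$ contributes the factor $e^{-2\delta^2}$, and a pair meeting $E$ once contributes $e^{-\delta^2}\cosh(\delta+\delta^2)\le1$. Hence
\[
W:=1+\sum_{\rm histories}e^{-H_l}\big(X(I_l,G)+X(U_l,G^c)\big)
\]
satisfies $\bb E_GW\le3$, and it does not depend on $\bs s$. Each term of the sum is at most $W$. So, for the history generated by any $\bs s$ and for all $l$,
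\begin{align}
|I_l\cap G|&\le(1+2\delta)|I_l\setminus G|+(H_l+\log W)/\delta,\label{eq:I}\\
|U_l|&\le3|U_l\cap G|+(H_l+\log W)/\delta.\label{eq:U}
\end{align}

\paragraph{Step 3: summation over the levels.} Define
\[
\Sigma:=\sum_l\beta_l(H_l+\log W)=\log W+\sum_l\lambda_l^2h_l,\qquad
\Gamma:=\frac3\delta+16\rho\max\{\log n,\ d\log(1/\eta)\}.
\]
By \eqref{eq:budget} and $\lambda_l^2\le\beta_l/\delta$,
\[
0\le\Sigma\le\log W+\Gamma+\frac{\delta^4}6\sum_l\beta_l|U_l|<\infty .
\]
By \eqref{eq:U}, \eqref{eq:incl} and \eqref{eq:cake}, we have $\sum_l\beta_l|U_l|\le3\delta^{-2}\sum_{r\in G}\|\bs V_{\bs s}(z_r)\|^2+\Sigma/\delta$. Absorbing the term in $\Sigma$ gives
\[
\Sigma\le2(\log W+\Gamma)+\delta^2\sum_{r\in G}\|\bs V_{\bs s}(z_r)\|^2 .
\]
Next, multiply \eqref{eq:I} by $\beta_l/(1+2\delta)$ and sum over $l$. By \eqref{eq:incl}, \eqref{eq:cake} and $(1+\delta)^{-2}(1+2\delta)^{-3}\ge1-8\delta$,
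\[
(1-8\delta)\sum_{r\in G}\mu_{\bs s}(z_r)^2\le\sum_{r\notin G}|f_{\bs s}(z_r)|^2+\Sigma/\delta .
\]
Combining the last two displays,
\[
Z(G):=\sup_{B\nq{\bs s}\le\delta}\Big\{\sum_{r\in G}\big[(1-8\delta)\mu_{\bs s}(z_r)^2-\delta\|\bs V_{\bs s}(z_r)\|^2\big]-\sum_{r\notin G}|f_{\bs s}(z_r)|^2\Big\}\le\frac2\delta(\log W+\Gamma).
\]

\paragraph{Step 4: removal of the second sample.} Averaging over $G$ and the $z_r$ gives $\bb E\exp(\frac\delta2Z(G)-\Gamma)\le3$. The $z_r$ are exchangeable, so the same bound holds for the fixed set $G=\{M+1,\dots,2M\}$. Apply Jensen's inequality to the expectation over $z_{M+1},\dots,z_{2M}$. By \eqref{eq:iso} and \eqref{eq:mu}, the bound still holds with $Z(G)$ replaced by
\[
Z':=\sup_{B\nq{\bs s}\le\delta}\Big\{(1-10\delta)\frac M\Np\|\bs s\|^2-\sum_{r=1}^M|f_{\bs s}(z_r)|^2\Big\}.
\]
By Markov's inequality, $Z'\le2(\Gamma+u)/\delta$ with probability at least $1-3e^{-u}$. By homogeneity, the expression in braces is then at most $2\delta^{-3}B^2(\Gamma+u)\nq{\bs s}^2$ for every $\bs s$. Finally, $d\lesssim\log(2\Np)$ and $\log n\lesssim\log(2M\Np)$, so $\Gamma$ is at most $\log\Nx\log(2M\Np)$ times a constant depending on $\delta$. \qed

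\section{Proof of Prop.~\ref{prop:nsp}}\label{app:tiles}

For a tile $R$, let $\bs s^R$ be the coefficient vector of the restriction of $\bs\Psi\bs s$ to $R$, in the Haar basis of that tile. Then $\sum_R\|\bs s^R\|^2=\|\bs s\|^2$, and $f_{\bs s^R}=f_{\bs s}$ on $R$. We claim that
\begin{equation}\label{eq:tiles}
\sum_R\nq{\bs s^R}^2\le4\gamma\nk{\bs s}^2 .
\end{equation}
If $P=\Np$, this follows from $1/|Q_\alpha|\le\gamma/k_\alpha$. Otherwise $P\ge K^3$. The blocks of wavelets of area at most $P$ are unchanged, and the same inequality handles them. Call the other atoms coarse; they are constant on each tile. The block of the constant atom of $R$ is $\bar{\bs s}_R=\sqrt P\sum_{\alpha\ {\rm coarse}}\psi_\alpha(R)\bs s_\alpha$, and at most $d\le4K$ terms of this sum are nonzero. Each coarse $Q_\alpha$ contains $|Q_\alpha|/P$ tiles, so Cauchy--Schwarz gives
\[
\sum_R\frac{\|\bar{\bs s}_R\|_1^2}P\le d\sum_R\ \sum_{\alpha\ {\rm coarse}:\ Q_\alpha\supset R}\frac{\|\bs s_\alpha\|_1^2}{|Q_\alpha|}=\frac dP\sum_{\alpha\ {\rm coarse}}\|\bs s_\alpha\|_1^2 .
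\]
Since $d/P\le4/K^2\le4\gamma/k_\alpha$, this proves \eqref{eq:tiles}.

Put $m=M/\Np$ and $\tau=m/\gamma$, and let $M_R$ be the number of pairs in tile $R$. For the periodic mask, and whenever $P=\Np$, we have $M_R=mP$. In the remaining case $M_R$ is binomial with mean $mP\ge\tau$. By Chernoff's bound and \eqref{eq:M}, all tiles then satisfy $0.9\,mP\le M_R\le1.1\,mP$, except with probability $2\Np e^{-\tau/300}\le\zeta/2$.

Condition on the tile containing each pair. Within a tile, the pairs are independent random pairs of that tile. Apply Thm.~\ref{thm:energy} with $P$ pixels, $\delta=0.1$ and $u=\log(6N_*/\zeta)$. For the i.i.d.\ mask we take a union bound over the tiles. For the periodic mask a single event covers all tiles. In both cases the failure probability is at most $\zeta/2$. Sum over the tiles, divide by $m$, and use \eqref{eq:tiles} and $2M_RP\le3mP^2\le48\tau K^7$. This gives
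\[
0.81\|\bs s\|^2\le\|\bs A\bs s\|^2+\kappa\nk{\bs s}^2,\qquad
\kappa:=\frac{4C_{0.1}\log\Nx}{\tau}\big(\log\Nx\log(48\tau K^7)+u\big).
\]
Write $\tau=\tau'\log^2\Nx$, so that $\tau'\ge C\log K$ by \eqref{eq:M}. Since $\log\Nx\le K$,
\[
\kappa\le4C_{0.1}\Big(\frac{\log(48\tau')+9\log K}{\tau'}+\frac{u\log\Nx}\tau\Big).
\]
By \eqref{eq:M}, this is at most $1/400$ if $C$ is large enough. Then $0.9\|\bs s\|\le\|\bs A\bs s\|+\nk{\bs s}/20$, and multiplying by $18$ gives \eqref{eq:nsp}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Spectra confined to one OPD band.} Let $L\le\Nx/8$ be a power of two and $\chi(y)=\max\{0,1-|y-2|\}$. Define $\bs E_L:\bb C^L\to\bb C^{\Nx}$ by
\[
\cl F(\bs E_L\bs c)(\omega)=\chi(\omega/L)\,L^{-1/2}\sum_{i=0}^{L-1}c_i\,e^{-2\pi\ii\, i\omega/L}.
\]
This Fourier transform vanishes outside $(L,3L)$. We claim that
\begin{equation}\label{eq:band}
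\|\bs E_L\bs c\|\ge\|\bs c\|/\sqrt2,\qquad\|\bs\Psi_{\rm 1D}^\top\bs E_L\bs c\|_1\le27\|\bs c\|_1 .
\end{equation}
The first bound follows from Parseval's identity and $\chi(y)^2+\chi(y+1)^2\ge\frac12$ on $[1,2]$.

For the second, consider a column $\bs\varphi$ of $\bs E_L$. It has the form $\varphi_\nu=\phi(\nu/\Nx)$, where $\phi$ is a $1$-periodic trigonometric polynomial of degree less than $3L$, and $|\phi|$ is $(\Nx L)^{-1/2}$ times a translated Fej\'er kernel. Hence $\int_0^1|\phi|=(\Nx L)^{-1/2}$ and $\|\bs\varphi\|_1=\sqrt{\Nx/L}$. Bernstein's inequality gives $\int_0^1|\phi'|\le6\pi L\int_0^1|\phi|$. The coefficient of $\bs\varphi$ on the constant vector is zero. The $\ell_1$-norm of its coefficients in the level with $L'$ wavelets is at most $\sqrt{L'/\Nx}\,\|\bs\varphi\|_1=\sqrt{L'/L}$. With indices taken modulo $\Nx$, it is also at most
\[
\sqrt{\frac{L'}{\Nx}}\sum_\nu|\varphi_\nu-\varphi_{\nu+\Nx/(2L')}|\le\sqrt{\frac{L'}{\Nx}}\,\frac{\Nx}{2L'}\int_0^1|\phi'|\le3\pi\sqrt{\frac L{L'}} .
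\]
Summing the first estimate over $L'\le L$ and the second over $L'>L$ gives less than $27$. This proves \eqref{eq:band}.

For $\cl B\subset\cl A$ and $\bs c=(\bs c_\alpha)_{\alpha\in\cl B}$ with $\bs c_\alpha\in\bb C^L$, put $\bs x_{\bs c}=\sum_{\alpha\in\cl B}\psi_\alpha\otimes\bs E_L\bs c_\alpha$, and define $\nk{\bs c}$ by the same formula as before. Let $\Omega$ be $C_0$-stable. Then $\Delta(\bs 0)=\bs 0$, so $\|\bs x\|\le C_0\nk{\bs\Psi^\top\bs x}$ whenever $\bs\Phi_\Omega^*\bs x=\bs 0$. By \eqref{eq:band},
\begin{equation}\label{eq:kernel}
\|\bs c\|\le40C_0\nk{\bs c}\qquad\text{on }\ \cl K:=\{\bs c:\bs\Phi_\Omega^*\bs x_{\bs c}=\bs 0\}.
\end{equation}
Set $\vartheta=(120C_0)^{-2}$ and take $K_0\ge\vartheta^{-2}$.

\paragraph{Packing.} Suppose that $k_\alpha\ge\sqrt K$ for all $\alpha\in\cl B$, and that $L\ge\Nx^{3/4}$. Let $K_{\cl B}=\sum_{\alpha\in\cl B}k_\alpha>0$, and let $r_L$ be the complex codimension of $\cl K$. We show that
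\begin{equation}\label{eq:rank}
r_L\gtrsim\vartheta K_{\cl B}\log\Nx .
\end{equation}
Put $t_\alpha=\lfloor\vartheta k_\alpha\rfloor\ge\vartheta k_\alpha/2$, $t=\sum_{\alpha\in\cl B} t_\alpha$, $b=\lfloor L/K\rfloor\ge\lfloor\Nx^{1/4}\rfloor$ and $R=\vartheta\sqrt{K_{\cl B}}$. In block $\alpha$, fix $t_\alpha$ disjoint groups of $b$ coordinates. A word in $[b]^t$ selects one coordinate from each group, and so defines a $0/1$ vector $\bs c$ with $\nk{\bs c}\le R$. A Hamming ball of radius $t/2$ has at most $2^tb^{t/2}$ words. Greedy selection therefore gives at least $(b/4)^{t/2}$ words at mutual distance greater than $t/2$. By Cauchy--Schwarz, the difference $\bs v$ of two of the corresponding vectors satisfies
\[
\nk{\bs v}\ge\|\bs v\|_1/\sqrt{K_{\cl B}}\ge t/\sqrt{K_{\cl B}}\ge R/2 .
\]
Its support $S$ has at most $2\vartheta k_\alpha$ elements in block $\alpha$. For $\bs h\in\cl K$, \eqref{eq:kernel} gives $\nk{\bs h_S}\le\sqrt{2\vartheta}\|\bs h\|\le\frac12\nk{\bs h}$. Hence $\nk{\bs h_S}\le\nk{\bs h_{S^c}}\le\nk{\bs v-\bs h}$, and
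\[
\nk{\bs v}\le\nk{(\bs v-\bs h)_S}+\nk{\bs h_S}\le2\nk{\bs v-\bs h}.
\]
In the quotient by $\cl K$, which has real dimension $2r_L$, our vectors are thus $R/4$-separated and lie in the ball of radius $R$. Comparing volumes gives $(b/4)^{t/2}\le9^{2r_L}$. This proves \eqref{eq:rank}, since $\Nx\ge K_0^2$ is large.

\paragraph{Parts (i) and (ii).} Let $L$ range over the powers of four in $[\Nx^{3/4},\Nx/8]$. There are $\gtrsim\log\Nx$ of them, and the bands $(L,3L)$ are disjoint. The rank $r_L$ is at most the number of pairs of $\Omega$ with OPD index in $(L,3L)$. Take $\cl B=\{\alpha:k_\alpha\ge\sqrt K\}$, sum \eqref{eq:rank} over $L$, and apply Lem.~\ref{lem:count}. This gives (i).

For (ii), let $\cl B$ contain only the constant atom, so that $K_{\cl B}=K$. Then $\bs x_{\bs c}$ has the same spectrum at all pixels, and $r_L$ is at most the number of \emph{distinct} OPD indices of $\Omega$ in $(L,3L)$. Summing \eqref{eq:rank} again gives (ii).

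\paragraph{Part (iii).} If $\Np<K^4$, then $\log\Np\le2\log\Nx$. Since $\Kt\gtrsim\gamma\Np$, part (i) then rules out stability once $c$ is decreased.

Let $\Np\ge K^4$, and let $j\ge1$ be minimal with $\gamma4^j\ge K$. Then $4^j\le4K/\gamma\le4K^2\le\Np$, and there are at least $\sqrt{\Np}/4$ dyadic squares of area $4^j$. Let $L$ be the power of two in $(\vartheta K/2,\vartheta K]$. For such a square $Q$, let $\cl B$ consist of one wavelet on $Q$, and let $\bs c$ be the all-ones vector. Then $\nk{\bs c}=L/\sqrt K\le\sqrt\vartheta\|\bs c\|$, so \eqref{eq:kernel} shows that $\bs c\notin\cl K$ for a $C_0$-stable mask. But $\cl F(\bs E_L\bs c)$ is supported on the single index $2L$. A $C_0$-stable mask must therefore meet $Q\times\{2L\}$ for every such $Q$.

A random pair falls in a given one of these disjoint sets with probability
\[
p_0=\frac{4^j}{\Np}\,p(2L)\le\min\Big\{\frac12,\ \frac4{\vartheta\gamma\Np\log\Nx}\Big\}.
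\]
For $c\le\vartheta/32$, each set is missed with probability $(1-p_0)^M\ge e^{-2p_0M}\ge\Np^{-1/4}$. The number $X$ of missed sets thus has $\bb EX\ge\Np^{1/4}/4\ge K/4$. Since $(1-2p_0)^M\le(1-p_0)^{2M}$, we have ${\rm Var}\,X\le\bb EX$. Chebyshev's inequality gives $\bb P(X=0)\le4/K$. \qed

\section{Proof of Prop.~\ref{prop:l1}}\label{app:l1}

Let $\bs v$ be the sum of the wavelets in the spectral level with $K$ elements, and let $\bs x$ have the spectrum $\bs v/\sqrt{\Np}$ at every pixel. Then $\|\bs\Psi^\top\bs x\|_1=K$. The vector $\bs v$ has mean zero and period $\Nx/K$, so $\cl F\bs v$ is supported on the nonzero multiples of $K$. By \eqref{eq:haar}, $|\cl F\bs v(\omega)|\le K^{3/2}/|\omega|$.

Let $\bs e_\omega$ be the unit Fourier vector of index $\omega\ne0$, and let $\bs\delta_q$ be the indicator of pixel $q$. By \eqref{eq:haar},
\[
\|\bs\Psi_{\rm 1D}^\top\bs e_\omega\|_1\le\sum_{L}\frac{L^{3/2}}{|\omega|}\min\Big\{1,\frac{\pi^2\omega^2}{4L^2}\Big\}\lesssim\sqrt{|\omega|},
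\]
where $L$ runs over powers of two. Also $\|\bs\Psi_{\rm 2D}^\top\bs\delta_q\|_1=2^{-J}+3\sum_{j=1}^J2^{-j}\le3$.

Let $\bs x'$ be the sum of $\Np^{-1/2}\cl F\bs v(\omega)\,\bs\delta_q\otimes\bs e_\omega$ over the distinct pairs $(q,\omega)$ of $\Omega$ with $\omega\neq0$. It has the same measurements as $\bs x$, and
\[
\bb E\|\bs\Psi^\top\bs x'\|_1\lesssim\frac M{\sqrt{\Np}}\sum_{\omega\ne0,\ K\mid\omega}p(\omega)\frac{K^{3/2}}{\sqrt{|\omega|}}\le\frac M{\sqrt{\Np}\log\Nx}\sum_{i\in\bb Z\setminus\{0\}}|i|^{-3/2}.
\]
For small $c$ this expectation is at most $K/2$. By Markov's inequality, $\|\bs\Psi^\top\bs x'\|_1<K$ with probability at least $1/2$. \qed

\end{document}
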